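\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{LM}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{ex}[thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\CB}{\mathcal{C}_B}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\while}{\texttt{while}\ }
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On the Termination of Two Consecutive Affine Loops over the Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rebiha, Moura and Matringe decide termination over $\Z$ for almost all affine loops by computing their semi-linear sets of \emph{asymptotically non-terminating} ($ANT$) inputs. We show that this cannot be extended to two consecutive loops with a polyhedral initial condition. Fix an integer matrix $B$ with $|\det B|\geq 2$. Let the first loop apply copies of $B$ an arbitrary number of times, leaving some variables unchanged, and let the second only test a conjunction of linear inequalities. We prove that termination of these programs over $\Z$ is decidable if and only if some power of $B$ is diagonalizable with all eigenvalues powers of a single integer. The problem is thus undecidable for $B=\diag(2,3)$, and for almost all integer matrices of each size at least two. In particular, it is undecidable whether some integer point of a polyhedron reaches another polyhedron under a diagonal matrix with entries $1$, $2$ and $3$, although the same question for real points is decidable. We also construct two fixed diagonal loops for which it is undecidable whether they terminate on the same integer points of a given polyhedron, even when all these points are $ANT$ for both.
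\end{abstract}

\section{Introduction}

A program \emph{terminates} if it halts on all of its inputs. \emph{Conditional termination} is concerned with the sets of inputs on which it halts. The second notion matters as soon as a loop is part of a larger program, because the loop then only receives the values that the preceding code can produce. The basic object in both cases is the affine loop
$$P(A,F,b,c):\quad \while (Fx>b)\ \{x:=Ax+c\},$$
with integer data and integer variables.

Tiwari \cite{Tiwari} and Braverman \cite{Braverman} decided termination of such loops over the reals and the rationals. Over the integers, Ouaknine, Sousa Pinto and Worrell \cite{OPW} treated diagonalizable matrices. Rebiha, Moura and Matringe \cite{RMM} treated the matrices that satisfy a spectral condition, Assumption $(\mathcal{A})$, which fails only on a set of measure zero. Hosseini, Ouaknine and Worrell \cite{HOW} later removed all hypotheses on the matrix. For one loop, and all inputs, decidability is therefore settled.

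The method of \cite{RMM} yields more than a decision. It describes by linear constraints the set of \emph{asymptotically non-terminating} ($ANT$) inputs, which contains the set of non-terminating ($NT$) inputs. These sets can be intersected, complemented and tested for emptiness, and they are proposed in \cite{RMM} as components for the analysis of larger programs. This raises two questions. Does decidability for almost all matrices survive when one loop is followed by another? Can the $ANT$ sets be sharpened to the exact $NT$ sets, while keeping the same operations?

We answer both questions negatively, for programs with a polyhedral initial condition. Our contributions are the following.

\begin{description}
\item[\it On termination of two consecutive loops\rm:]\mbox{}
\begin{itemize}
\item To an integer matrix $B$ we attach a class of programs with two loops. The first is a counted loop that applies copies of $B$ and of the identity, and the second changes no variable. For $|\det B|\geq2$, we determine exactly when termination over $\Z$ is decidable for this class. It is so if and only if some power of $B$ is diagonalizable with all eigenvalues powers of one integer. See Theorem \ref{dichotomy}.
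\item In each size $d\geq 2$, almost all integer matrices satisfy Assumption $(\mathcal{A})$ and lie on the undecidable side. See Theorem \ref{almostall}.
\item The problem is also undecidable for two fixed loops with the same body $x:=Ax$, where $A$ is diagonal with distinct positive integer entries. See Theorem \ref{diagonal}.
\end{itemize}
\item[\it On the $NT$ and $ANT$ sets\rm:]\mbox{}
\begin{itemize}
\item For that matrix $A$, no representation of the exact $NT$ sets over $\Z$ and of the polyhedra supports intersection, complement and an emptiness test. See Corollary \ref{norep}.
\end{itemize}
\item[\it On integer programs with one exponent\rm:]\mbox{}
\begin{itemize}
\item It is undecidable whether a system of linear inequalities with coefficients in $\Z[2^k,3^k]$ has an integer solution for some $k\in\N$. The same holds for $\Z[k,2^k]$. For $\Z[k]$ and for $\Z[2^k]$, decidability follows from \cite{BGW,MS}. See Corollary \ref{oneexp}.
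\end{itemize}
\end{description}

The difficulty is that these programs have a single non-linear parameter, the number $k$ of iterations of the first loop. For fixed $k$ they are ordinary integer linear programs. We read an arbitrary tuple of rationals from the $p$-adic digits of one sequence, such as $2^k+3^k-1$, and we multiply these rationals exactly by means of linear congruences.

\begin{ex}\emph{(Motivating Example)} Take the program
\begin{verbatim}
    while (v1 >= 2*u1 && v2 >= 3*u2) { u1 := 2*u1; u2 := 3*u2; }
    while (u1 >= v1   && u2 >= v2)   { u1 := 2*u1; u2 := 3*u2; }
\end{verbatim}
on integer inputs with $1\leq u_i\leq v_i$. None of these inputs is $ANT$ for the first loop, and all of them are $ANT$ for the second. The program runs forever exactly when $v_1=2^ku_1$ and $v_2=3^ku_2$ for one and the same $k$.

Now add the conditions $u_2=1$ and $1\leq v_1-v_2\leq u_1-2$, and write $3^k=q_k2^k+r_k$ with $0\leq r_k<2^k$. The program terminates on all remaining inputs if and only if $q_k+r_k\leq 2^k$ for all $k\geq1$. This is the classical inequality from Waring's problem, which Mahler \cite{Mahler} proved for all large $k$.
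\end{ex}

Section \ref{prelim} fixes the notation and the program model. Section \ref{systems} translates programs into linear systems and settles the decidable case. Section \ref{cube} provides an undecidable problem about bounded rationals, and Section \ref{fractional} expresses it by linear systems. The main theorems are proved in Section \ref{main}. Section \ref{measure} shows that the undecidable case is the typical one. Section \ref{discussion} discusses earlier work, and Section \ref{conclusion} concludes.

\section{Preliminaries}\label{prelim}

\subsection{Number Theory and Logic}\label{nt}

We write $\N=\{0,1,\dots\}$, and $\M(d,\Z)$ for the set of $d\times d$ integer matrices. Given an integer $D\geq 2$, let $S$ be the set of its prime divisors, and put
$$R=\Z[1/D],\qquad R_1=R\cap(0,1),\qquad \Q_S=\prod_{p\in S}\Q_p,\qquad \Z_S=\prod_{p\in S}\Z_p.$$
The field $\Q$ is embedded diagonally in $\Q_S$, where it is dense. The ring $\Oo=\Q\cap\Z_S$ consists of the rationals whose denominator is prime to $D$. We have $R+\Z_S=\Q_S$ and $R\cap\Oo=\Z$. Hence each $\alpha\in\Q_S$ has a unique \emph{fractional part} $\fr{\alpha}$ such that
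$$\fr{\alpha}\in R\cap[0,1),\qquad \alpha-\fr{\alpha}\in\Z_S.$$
The map $\alpha\mapsto\fr{\alpha}$ is locally constant.

The height of a fraction $a/b$ in lowest terms is $h(a/b)=\log\max(|a|,|b|)$. By the product formula, for all rationals $\alpha$ and $\beta\neq0$,
\begin{equation}\label{height}
h(\alpha/\beta)=\log\max(|\alpha|,|\beta|)+\sum_{p\text{ prime}}\log\max(|\alpha|_p,|\beta|_p).
\end{equation}

Besides basic $p$-adic analysis \cite{Robert}, we use the following results.

\begin{fact}[Davis, Putnam, Robinson, Matiyasevich \cite{Mat}]\label{dprm}
Every recursively enumerable subset of $\Z$ is the projection of the set of integer zeros of a polynomial with integer coefficients.
\end{fact}

\begin{fact}[J.~Robinson \cite{Robinson}; see {\cite[Chapter 4]{Shl}}]\label{local}
For each prime $p$, the set $\{x\in\Q:|x|_p\leq1\}$ is existentially definable in the field $\Q$.
\end{fact}

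\begin{fact}[{\cite[Section VIII.9]{Silverman}, \cite[Section 4.1]{GPV}}]\label{curve}
The rational points of the elliptic curve $y^2=x^3+2$ form an infinite cyclic group, generated by $Q=(-1,1)$. If $x_n$ is the abscissa of $nQ$, for $n\neq0$, then $h(x_n)=c_0n^2+O(1)$ for a constant $c_0>0$.
\end{fact}

\begin{fact}[\cite{BGW,MS}]\label{param}
Let $\varphi(t)$ be a sentence of Presburger arithmetic in which coefficients and constants may be taken from $\Z[t]$. The set of $t\in\N$ for which $\varphi(t)$ holds is eventually periodic. It is decidable whether $\varphi(t)$ holds for all $t\in\N$.
\end{fact}

\subsection{Classes of Loop Programs}

An input is $NT$ for an affine loop if all of its iterates satisfy the guard, and it is $ANT$ if all but finitely many do. On integer inputs, $f(x)\geq0$ is equivalent to $f(x)>-1$ when $f$ has integer coefficients. We therefore allow weak inequalities and equations in guards.

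Say that a non-zero eigenvalue has a \emph{rational angle} if one of its positive powers is a positive real number. The hypothesis of \cite{RMM} reads as follows.

\begin{ass}[$\mathcal{A}$]
If a non-zero eigenvalue does not have a rational angle, then its modulus differs from $1$ and from the modulus of every eigenvalue with a rational angle.
\end{ass}

Every matrix with a real spectrum satisfies it. Like the transition systems of \cite{RMM}, our programs have an initial condition $\Theta$. It will always be a rational polyhedron.

\begin{df}
Let $B\in\M(d,\Z)$. A \emph{$B$-program} is a program
$$\begin{array}{l}
\texttt{assume}\ (x\in\Theta);\\
\while (i>0)\ \{x:=Ax;\ i:=i-1\};\\
\while (Fx>b)\ \{x:=x\},
\end{array}$$
where $A=\diag(I_r,B,\dots,B)\in\M(n,\Z)$, with any $r$ and any number of copies of $B$. The counter $i$ is not a coordinate of $x$. The program \emph{terminates over $\Z$} if it halts for all $i\in\Z$ and all $x\in\Theta\cap\Z^n$.
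\end{df}

If $B$ satisfies Assumption $(\mathcal{A})$, so do the matrices of both loops. A $B$-program fails to terminate over $\Z$ if and only if
\begin{equation}\label{reach}
FA^kx>b\quad\text{for some }k\in\N\text{ and some }x\in\Theta\cap\Z^n.
\end{equation}
This is a reachability question between two polyhedra, restricted to integer points. Its decidability will be governed by the next condition on $B$.

\begin{ass}[$\mathcal{P}$]
There are integers $N\geq1$ and $\beta\geq2$ such that $B^N$ is diagonalizable and all its eigenvalues belong to $\{1,\beta,\beta^2,\dots\}$.
\end{ass}

\begin{ex}
The matrices $\diag(2,4)$ and $\left(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right)$ satisfy Assumption $(\mathcal{P})$. The matrices $\diag(2,3)$, $\left(\begin{smallmatrix}2&1\\0&2\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}2&-1\\1&2\end{smallmatrix}\right)$ do not. All five satisfy Assumption $(\mathcal{A})$.
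\end{ex}

\section{From Programs to Linear Systems}\label{systems}

Let $\CB$ be the ring of sequences, indexed by $k\in\N$, that are polynomials with rational coefficients in the entries of $B^k$. Its elements are presented by such polynomials.

\begin{df}
A \emph{$B$-system} is a finite conjunction of conditions
$$a_0(k)+a_1(k)y_1+\dots+a_s(k)y_s\ \bowtie\ 0,$$
where $a_j\in\CB$ and $\bowtie$ is one of $=$, $\geq$, $>$. A \emph{solution} is a pair $(k,y)\in\N\times\Z^s$ that satisfies them. The system is \emph{reduced} if it consists of equations and weak inequalities with constant coefficients, and of relations $y_{l}=(B^k)_{ab}\,y_j$.
\end{df}

Every $B$-system can be made reduced by adding unknowns. We clear denominators, multiply $a_0(k)$ by a new unknown equal to $1$, and replace $>0$ by $\geq1$. We then build each product of a monomial with an unknown one factor at a time, naming each partial product by a new unknown.

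\begin{prop}\label{translate}
Non-termination of $B$-programs over $\Z$ and solvability of $B$-systems reduce to each other. In the reduction from systems to programs, adding an equation with constant coefficients to the system only adds that equation to $\Theta$.
\end{prop}

\begin{proof}
Condition (\ref{reach}) asks for a solution of a $B$-system. Conversely, take a reduced system. Its unknowns become program variables that $A$ leaves unchanged, and its conditions with constant coefficients go into $\Theta$. For each relation $y_l=(B^k)_{ab}\,y_j$, add a block $z\in\Z^d$ updated by $B$. Put $z=y_je_b$ into $\Theta$, where $e_b$ is the $b$-th unit vector, and put $z_a=y_l$ into the guard of the second loop. After $k$ iterations $z_a$ has the value $(B^k)_{ab}\,y_j$. So (\ref{reach}) holds exactly when the system is solvable.
\end{proof}

The decidable case follows quickly from Fact \ref{param}.

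\begin{prop}\label{decidable}
If $B$ satisfies Assumption $(\mathcal{P})$, then solvability of $B$-systems is decidable.
\end{prop}

\begin{proof}
We have $B^{Nq}=\sum_a\beta^{aq}E_a$, where the $E_a$ are the spectral projectors of $B^N$, which are rational. Fix $r\in\{0,\dots,N-1\}$. The entries of $B^{Nq+r}$ are rational polynomials in $\beta^q$. Hence the system has a solution with $k=Nq+r$ if and only if $\varphi(\beta^q)$ holds, for a computable sentence $\varphi(t)$ as in Fact \ref{param}.

Search for integers $t_0,\pi\geq1$ such that the sentence
$$t\geq t_0\ \Rightarrow\ \big(\varphi(t)\Leftrightarrow\varphi(t+\pi)\big)$$
holds for all $t\in\N$. By Fact \ref{param}, each test is effective and the search succeeds. Choose $q_0$ with $\beta^{q_0}\geq t_0$. Every residue modulo $\pi$ taken by $\beta^q$ for $q\geq q_0$ is taken for some $q$ with $q_0\leq q\leq q_0+\pi$. It thus suffices to decide the Presburger sentences $\varphi(\beta^q)$ for $q\leq q_0+\pi$.
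\end{proof}

\section{Diophantine Equations in the Unit Cube}\label{cube}

The numbers that we will be able to multiply are fractional parts. They lie in $R$ and are bounded, so we need a version of Hilbert's tenth problem whose unknowns range over $R_1$. We show that such unknowns can measure heights. We then use heights on an elliptic curve to define squaring, an idea due to Garcia-Fritz, Pasten and Vidaux \cite{GPV}. In this section $D\geq2$ is arbitrary.

\begin{df}
A relation on $\Q$ is \emph{$R_1$-Diophantine} if it is defined by a formula built from polynomial equations over $\Q$ and conditions ``$x\in R_1$'', using $\wedge$, $\vee$ and existential quantifiers over $\Q$.
\end{df}

The relations $x\neq0$, $x\geq0$ and $x\in\Oo$ are $R_1$-Diophantine, respectively by taking an inverse, by the four squares theorem, and by Fact \ref{local}. So is the relation ``$x\in R$ and $|x|\leq D$'', because each such $x$ has the form $D^2(\xi-\xi')$ with $\xi,\xi'\in R_1$.

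For a rational $w\neq0$, put $\nu(w)=\sum_{p\in S}\log|w|_p$. Then $\nu(ww')=\nu(w)+\nu(w')$ and $\nu(D^{-j})=j\log D$.

\begin{LM}\label{ht}
There is an $R_1$-Diophantine relation $Ht(x,w)$ with the following properties.
\begin{enumerate}
\item If $Ht(x,w)$ holds, then $w\neq0$ and $|\nu(w)-h(x)|\leq\log(2D)$.
\item For every $x\in\Q$, there is $j\in\N$ such that $Ht(x,D^{-j})$ holds.
\end{enumerate}
\end{LM}

\begin{proof}
Let $Ht(x,w)$ state that $w\neq0$ and that there are $\alpha,\beta,\gamma,\delta\in R$ and $\rho,\sigma\in\Oo$ with
\begin{gather*}
|\alpha|,|\beta|\leq1,\qquad |\gamma|,|\delta|\leq D,\qquad \alpha=x\beta,\qquad \alpha\gamma+\beta\delta=1,\\
\alpha/w\in\Oo,\qquad \beta/w\in\Oo,\qquad w=\rho\alpha+\sigma\beta.
\end{gather*}
These conditions force $\beta\neq0$. The equation $\alpha\gamma+\beta\delta=1$ and the bounds give $1/(2D)\leq\max(|\alpha|,|\beta|)\leq1$. The same equation gives $\max(|\alpha|_p,|\beta|_p)=1$ for $p\notin S$. The second line gives $\max(|\alpha|_p,|\beta|_p)=|w|_p$ for $p\in S$. The first property now follows from (\ref{height}).

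For the second, write $x=a/b$ in lowest terms, and choose integers $\rho,\sigma$ with $\rho a+\sigma b=1$. Let $j\geq0$ be least with $\max(|a|,|b|)\leq D^j$, and put $w=D^{-j}$, $\alpha=aw$ and $\beta=bw$. Since $\max(|\alpha|,|\beta|)>1/D$, the real line of equation $\alpha\gamma+\beta\delta=1$ meets the open square $(-D,D)^2$. The points $(D^j\rho+t\beta,\,D^j\sigma-t\alpha)$, for $t\in R$, lie in $R^2$ and are dense in this line. One of them serves as $(\gamma,\delta)$.
\end{proof}

\begin{thm}\label{bounded}
Let $\E$ be a recursively enumerable set of positive integers. There is an integer polynomial $H$, in some number $m$ of variables, such that for all $e\geq1$
$$e\in\E\iff H\text{ has a zero }\xi\in R_1^m\text{ with }\xi_1-\xi_2=x_e\,\xi_3.$$
Here $x_e$ is the rational number of Fact \ref{curve}, which is computable from $e$.
\end{thm}

\begin{proof}
Encode $n\in\Z$ by the point $nQ\in\Q^2$. For $n=0$ use the pair $(0,0)$, which is not on the curve, and put $x_0=0$. The set of codes and the graph of addition on codes are $R_1$-Diophantine, by the formulas for the group law. We show that the graph of squaring is as well.

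By Fact \ref{curve} and Lemma \ref{ht}, there is $\kappa>0$ such that $Ht(x_n,w)$ implies $|\nu(w)-c_0n^2|\leq\kappa$. Fix an integer $L$ with $c_0L^2>5\kappa$. Let $\Delta$ be the finite set of the powers $D^j$, $j\in\Z$, with $|j|\log D\leq5\kappa$. We claim that $l=n^2$ if and only if there are $w_1,\dots,w_4$ such that
$$Ht(x_{L(l+1)},w_1),\quad Ht(x_{Ll},w_2),\quad Ht(x_{Ln},w_3),\quad Ht(x_L,w_4),$$
and $w=w_1/(w_2w_3^2w_4)$ belongs to $\Delta$. Since $(l+1)^2-l^2-2n^2-1=2(l-n^2)$, the four height conditions imply
$$|\nu(w)-2c_0L^2(l-n^2)|\leq5\kappa.$$
If $w\in\Delta$, then $2c_0L^2|l-n^2|\leq10\kappa$, and so $l=n^2$. If $l=n^2$, we choose the $w_i$ to be powers of $D$, as Lemma \ref{ht} allows. Then $w$ is a power of $D$ with $|\nu(w)|\leq5\kappa$, so $w\in\Delta$. This proves the claim.

Addition and squaring define multiplication existentially. By Fact \ref{dprm}, the set $Z=\{x_n:n\in\E\}$ is therefore $R_1$-Diophantine. As $x_1,x_2,\dots$ are distinct, $e\in\E$ is equivalent to $x_e\in Z$.

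It remains to put a formula for ``$x\in Z$'' into the required form. Replace each condition $z\in R_1$ by $z=\xi$, with a new variable $\xi$ ranging over $R_1$. Move the quantifiers to the front, and merge the equations into one by products and sums of squares. Every rational can be written as $(\xi-\xi')/\xi''$ with $\xi,\xi',\xi''\in R_1$. Substitute such an expression for each rational variable, using $(\xi_1-\xi_2)/\xi_3$ for $x$, and clear denominators. The result is $H$.
\end{proof}

\section{Computation with Fractional Parts}\label{fractional}

In this section $B\in\M(d,\Z)$ satisfies $|\det B|\geq2$, and we use the notation of Section \ref{nt} with
$$D=(\det B)^2.$$
The sequence $D^k=(\det B^k)^2$ belongs to $\CB$. A \emph{$B$-fraction} is a quotient $U/V$ of two elements of $\CB$, and it is \emph{defined at $k$} if $V(k)\neq0$. We always present $U$ and $V$ by polynomials with integer coefficients, so that their values are integers.

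\subsection{Products of fractional parts}

A $B$-system cannot multiply two unknowns. It can, however, multiply the fractional parts of $B$-fractions.

\begin{LM}\label{product}
Let $\alpha_1,\dots,\alpha_n$ be $B$-fractions, not necessarily distinct. For every large enough integer $C$, there is a $B$-system with a distinguished unknown $y$ such that:
\begin{enumerate}
\item it has a solution with a given $k$ if and only if $k\geq1$ and all the $\alpha_j$ are defined at $k$;
\item in every solution, $y=D^{Ck}\fr{\alpha_1(k)}\cdots\fr{\alpha_n(k)}$.
\end{enumerate}
\end{LM}

\begin{proof}
Write $\alpha_j=U_j/V_j$ and $V=V_1\cdots V_n$. Let $C\geq1$ be such that $|V(k)|\leq2^{Ck}$ for all $k\geq1$, and put $W=D^{Ck}$. The system contains the conditions $D^k>1$ and $V(k)^2>0$. Fix a $k$ that satisfies them, and omit it from the notation. For each $p\in S$, the $p$-adic valuations satisfy
\begin{equation}\label{val}
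v_p(V)\leq Ck\leq v_p(W).
\end{equation}
Put $a_j=\fr{\alpha_j}$. For $J\subseteq\{1,\dots,n\}$, let $a_J$ and $\alpha_J$ be the products of the $a_j$ and of the $\alpha_j$ over $j\in J$. We have $V_ja_j=U_j-V_j(\alpha_j-a_j)\in\Oo$. With (\ref{val}), this gives $Wa_J\in R\cap\Oo=\Z$.

Introduce an unknown $y_J$ for each $J$. Require $y_\emptyset=W$ and, for $J\neq\emptyset$,
\begin{equation}\label{cong}
0\leq y_J<W,\qquad \frac1W\sum_{K\subseteq J}(-1)^{|K|}\alpha_{J\setminus K}\,y_K\in\Oo.
\end{equation}
The values $y_J=Wa_J$ satisfy (\ref{cong}), because the last expression then equals $\prod_{j\in J}(\alpha_j-a_j)$. No other values do. Indeed, suppose that $y_K=Wa_K$ for all proper subsets $K$ of $J$. Then (\ref{cong}) gives $y_J/W-a_J\in R\cap\Oo=\Z$. Both $y_J/W$ and $a_J$ lie in $[0,1)$, so they are equal.

It remains to write membership in $\Oo$ as a linear condition. The form
$$N_J=\sum_{K\subseteq J}(-1)^{|K|}(V\alpha_{J\setminus K})\,y_K$$
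has integer-valued coefficients in $\CB$. The last condition in (\ref{cong}) says that $N_J\in VW\Oo$. Equivalently, the integer $N_J$ is divisible by $\prod_{p\in S}p^{v_p(VW)}$. By (\ref{val}), this product is $\gcd(VW,W^2)$. The condition is therefore expressed by the equation
$$N_J=VWz_J+W^2z_J'$$
in two new integer unknowns. We take $y=y_{\{1,\dots,n\}}$.
\end{proof}

\subsection{Encoding a tuple by one number}

Next we recover an arbitrary point of $R_1^m$ from the fractional parts of finitely many powers of a single element of $\Q_S$.

\begin{LM}\label{coding}
Let $m\geq1$. Put $n_0=1$, and $n_i=m+i+1$ for $1\leq i\leq m$. There are polynomials $\Phi_1,\dots,\Phi_m\in\Q[t_0,\dots,t_m]$ with the following property. For every $\xi\in R_1^m$, every neighborhood of $0$ in $\Q_S$ contains a non-empty open set $\Omega$ of invertible elements such that
$$\Phi_i\big(\fr{X^{-n_0}},\dots,\fr{X^{-n_m}}\big)=\xi_i\qquad(X\in\Omega,\ 1\leq i\leq m).$$
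\end{LM}

\begin{proof}
Let $\varepsilon$ be a negative power of $D$ with $\varepsilon m(2m+1)\leq1/2$. Define
$$\Psi_0=0,\qquad \Psi_i=\frac{t_i-t_0^{n_i}}{\varepsilon n_i},\qquad \Phi_i=\Psi_i-t_0\Psi_{i-1}\qquad(1\leq i\leq m).$$
Given $\xi$, let $g=D^v$, where $v\geq1$ is so large that all the $g\varepsilon\xi_l$ are integers. Put
$$\delta=\varepsilon\sum_{l=1}^m\xi_l\,g^{m+l}\in g^m\Z,\qquad T=\frac1g+\delta,\qquad Z_i=\sum_{l=1}^i\xi_l\,g^{l-i}.$$
Then $\fr{T}=1/g$. For $i\geq1$, expand $T^{n_i}$ by the binomial formula.
\begin{itemize}
\item The term containing $\delta^j$, for $j\geq2$, lies in $g^{j(m+1)-n_i}\Z$. It is an integer, since $n_i\leq2m+1$.
\item The term with $j=1$ is $n_i\varepsilon\sum_{l=1}^m\xi_lg^{l-i}$. Its summands with $l>i$ are integers.
\end{itemize}
Hence $T^{n_i}$ differs by an integer from $g^{-n_i}+n_i\varepsilon Z_i$. This number lies in $R$. It also lies in $(0,1)$, because $g^{-n_i}\leq1/2$ and $0<Z_i<m$. Therefore
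$$\fr{T^{n_i}}=g^{-n_i}+n_i\varepsilon Z_i.$$
At the point $(\fr{T^{n_0}},\dots,\fr{T^{n_m}})$ we thus get $\Psi_i=Z_i$ and $\Phi_i=Z_i-Z_{i-1}/g=\xi_i$.

Finally, $1/T=g/(1+g\delta)$ belongs to $g\Z_S$, so it tends to $0$ as $v$ grows. The maps $X\mapsto\fr{X^{-n_i}}$ are locally constant on the open set of invertible elements. For large $v$, a small neighborhood of $1/T$ serves as $\Omega$.
\end{proof}

\subsection{A sequence that is dense near zero}

To apply Lemma \ref{coding}, we need a $B$-fraction that visits every open set near $0$. This is the only step that uses the failure of Assumption $(\mathcal{P})$.

\begin{ex}
Let $B=\diag(2,3)$, so that $S=\{2,3\}$, and let $X(k)=2^k+3^k-1$. For large $t$, the number $X(2t)$ is close to $9^t-1$ in $\Q_2$ and to $4^t-1$ in $\Q_3$. By the Chinese remainder theorem, the closure of the values of $X$ contains $8\Z_2\times3\Z_3$.
\end{ex}

\begin{prop}\label{dense}
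Suppose that $B$ does not satisfy Assumption $(\mathcal{P})$. There is a $B$-fraction $X$, defined at every $k$, such that the closure of $\{X(k):k\geq1\}$ in $\Q_S$ is a neighborhood of $0$.
\end{prop}

\begin{proof}
\emph{Case 1: $B$ is not diagonalizable.} Write $B=B_s(I_d+M)$, where $B_s,M\in\Q[B]$, the matrix $B_s$ is diagonalizable and invertible, and $M\neq0$ is nilpotent. The minimal polynomial of $B_s$ divides that of $B$, so $f(B)\mapsto f(B_s)$ is a well-defined linear map on $\Q[B]$. It sends $B^k$ to $B_s^k$. Hence the entries of $B_s^k$ belong to $\CB$. If $r\geq1$ is largest with $M^r\neq0$, then
$$M^{r-1}(B^k-B_s^k)=k\,M^rB_s^k.$$
The matrix $M^rB_s^k$ is never zero. Taking the Euclidean inner product of both sides with it shows that $X(k)=k$ is a $B$-fraction defined at every $k$. The closure of its values is $\Z_S$.

\medskip
\emph{Case 2: $B$ is diagonalizable.} Let $K$ be the splitting field of its characteristic polynomial, and let $\Gamma\subset K^\times$ be the group generated by the eigenvalues. This group is Galois stable and contains $D$.

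Its rank is at least $2$. Otherwise there would be an $N\geq1$ such that each eigenvalue $\lambda$ satisfies $\lambda^N=D^{a_\lambda}$ with $a_\lambda\in\Z$. As $\lambda$ is an algebraic integer, we would have $a_\lambda\geq0$, and Assumption $(\mathcal{P})$ would hold.

For each $p\in S$, fix an embedding of $K$ into $\C_p$. The image of $\Gamma$ under $|\cdot|_p$ has rank at most $1$, so there is $\mu_p\in\Gamma$ of infinite order with $|\mu_p|_p=1$. Let $\Lambda\subset\Gamma$ be the finite set of all conjugates of all the $\mu_p$. It contains no root of unity. Put
$$Y(k)=\sum_{\mu\in\Lambda}\phi(\mu^k),\qquad \phi(z)=\frac{z}{(1+z)^2}.$$

We first check that $Y$ is a $B$-fraction. For each eigenvalue $\lambda$, the sequence $\lambda^k$ is a $K$-linear form in the entries of $B^k$. For $a$ large, each $D^a\mu$ with $\mu\in\Lambda$ is a product of eigenvalues. Hence
$$V(k)=\prod_{\mu\in\Lambda}\big(D^{ak}+(D^a\mu)^k\big)^2\qquad\text{and}\qquad U(k)=V(k)Y(k)$$
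are polynomials over $K$ in the entries of $B^k$. Their values are Galois invariant, hence rational. Replacing each coefficient by the average of its conjugates does not change these values, so $U,V\in\CB$. Moreover $V(k)\neq0$ for all $k$.

We now study $Y$ at a prime $p\in S$. Let $\Lambda_p=\{\mu\in\Lambda:|\mu|_p=1\}$, which is not empty. For $\mu\in\Lambda\setminus\Lambda_p$ we have $\phi(\mu^k)\to0$ in $\C_p$, since $\phi$ vanishes at $0$ and at $\infty$. For the other terms, we use the expansion
$$\phi(\exp z)=\frac12\,\frac{d}{dz}\tanh\frac z2=\sum_{j\geq0}b_jz^{2j}.$$
Every $b_j$ is non-zero, because every odd Taylor coefficient of $\tanh$ is non-zero. The expansion is valid on a small closed disc around $0$ in $\C_p$ on which $\exp$ converges.

Choose $N\geq1$ so divisible that, for all $p\in S$ and $\mu\in\Lambda_p$, we have $\mu^N=\exp\ell_{\mu,p}$ with $\ell_{\mu,p}$ in that disc. Note that $\ell_{\mu,p}\neq0$. The power series
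$$f_p(t)=\sum_{\mu\in\Lambda_p}\phi\big(\exp(t\ell_{\mu,p})\big)=\sum_{j\geq0}b_j\Big(\sum_{\mu\in\Lambda_p}\ell_{\mu,p}^{2j}\Big)t^{2j}$$
converges for $|t|_p\leq1$. It is not constant. Otherwise all power sums of the numbers $\ell_{\mu,p}^2$ would vanish, and Newton's identities would force these numbers to be zero. By construction, $Y(Nt)-f_p(t)\to0$ in $\C_p$ as the integer $t$ tends to $+\infty$.

Let $(\tau_p)_{p\in S}\in\Z_S$. By the Chinese remainder theorem, there are integers $t_j\to+\infty$ that converge to $\tau_p$ in each $\Z_p$. Then $Y(Nt_j)\to f_p(\tau_p)$ for each $p$. It follows that $f_p(\Z_p)\subseteq\Q_p$, and that the closure of $\{Y(k):k\geq1\}$ contains $\prod_{p\in S}f_p(\Z_p)$.

The successive derivatives of $f_p$ are limits of difference quotients, so they also map $\Z_p$ to $\Q_p$. Thus $f_p$ has coefficients in $\Q_p$. By Strassman's theorem, $f_p'$ is non-zero at some point of $\Z_p$. By the inverse function theorem, $f_p(\Z_p)$ contains an open ball of $\Q_p$. The product of these balls contains a rational number $y_0$, and we take $X=Y-y_0$.
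\end{proof}

Together, the three steps show that $B$-systems can express any polynomial equation over $R_1$.

\begin{thm}\label{simulate}
Suppose that $|\det B|\geq2$ and that $B$ does not satisfy Assumption $(\mathcal{P})$. Let $H$ be an integer polynomial in $m$ variables. There are $C,c\in\N$ and a $B$-system with distinguished unknowns $w=(w_1,\dots,w_m)$ such that the values of $w/D^{Ck+c}$, over all solutions, are exactly the zeros of $H$ in $R_1^m$.
\end{thm}

\begin{proof}
Take $X$ from Proposition \ref{dense}, and the $\Phi_i$ and $n_i$ from Lemma \ref{coding}. The $X^{-n_i}$ are $B$-fractions, defined where $X(k)\neq0$. For such $k\geq1$, put
$$\xi_i(k)=\Phi_i\big(\fr{X(k)^{-n_0}},\dots,\fr{X(k)^{-n_m}}\big).$$
Apply Lemma \ref{product} to each non-constant monomial of the polynomials $\Phi_1,\dots,\Phi_m$ and $H(\Phi_1,\dots,\Phi_m)$. Use a common $C$ and disjoint sets of unknowns. The conjunction of these systems has a solution exactly for the $k\geq1$ with $X(k)\neq0$. There are fixed rational linear combinations $L_1,\dots,L_m,L$ of its unknowns and of $D^{Ck}$ such that, in every solution,
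$$L_i=D^{Ck}\xi_i(k),\qquad L=D^{Ck}H(\xi(k)).$$
Choose $c$ so that the coefficients of each combination $D^cL_i$ lie in $\Oo$, and add the conditions
$$w_i=D^cL_i,\qquad 0<w_i<D^{Ck+c},\qquad L=0.$$
In any solution, $w/D^{Ck+c}=\xi(k)$ lies in $R_1^m$ and is a zero of $H$.

Conversely, let $\xi\in R_1^m$ be a zero of $H$. Lemma \ref{coding} gives a non-empty open set $\Omega$ inside the closure of $\{X(k):k\geq1\}$. So $X(k)\in\Omega$ for some $k\geq1$, and for this $k$ we have $X(k)\neq0$ and $\xi(k)=\xi$. The number $D^cL_i=D^{Ck+c}\xi_i$ lies in $\Oo\cap R=\Z$, and may be taken as $w_i$. All the conditions then hold.
\end{proof}

\section{Termination over $\Z$ for Two Consecutive Loops}\label{main}

\subsection{The decidable and the undecidable matrices}

We are ready for the main result. Recall that $\Pi^0_1$ is the class of complements of recursively enumerable sets.

\begin{thm}\label{dichotomy}
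Let $B\in\M(d,\Z)$ with $|\det B|\geq2$.
\begin{itemize}
\item If $B$ satisfies Assumption $(\mathcal{P})$, then termination of $B$-programs over $\Z$ is decidable.
\item Otherwise it is $\Pi_1^0$-complete, and in particular undecidable. This holds already for one fixed pair of loops, with initial conditions that differ in a single linear equation.
\end{itemize}
\end{thm}

\begin{proof}
The first assertion follows from Propositions \ref{translate} and \ref{decidable}. For the second, (\ref{reach}) shows that non-termination is recursively enumerable. Let $\E$ be a complete recursively enumerable set of positive integers. Let $H$ be given by Theorem \ref{bounded} for $D=(\det B)^2$, and let $\Sigma$ be the system that Theorem \ref{simulate} attaches to $H$. Let $\Sigma_e$ consist of $\Sigma$ and the equation
$$w_1-w_2=x_e\,w_3.$$
By these two theorems, $\Sigma_e$ is solvable if and only if $e\in\E$. The added equation has constant coefficients, so Proposition \ref{translate} concludes the proof.
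\end{proof}

\begin{cor}\label{oneexp}
Given a finite system of linear inequalities whose coefficients are integer polynomials in $2^k$ and $3^k$, it is undecidable whether it has an integer solution for some $k\in\N$. The same holds for polynomials in $k$ and $2^k$.
\end{cor}

\begin{proof}
Use the systems $\Sigma_e$ for $B=\diag(2,3)$ and for $B=\left(\begin{smallmatrix}2&1\\0&2\end{smallmatrix}\right)$, and clear denominators.
\end{proof}

It is essential here that the inputs are integers. Suppose that $B$ has a positive real spectrum, and let $x$ be real in (\ref{reach}). Eliminating $x$ leaves a Boolean combination of sign conditions on real exponential polynomials in $k$. Each of these has a constant sign beyond a computable threshold, so the problem becomes decidable. This argument is well known \cite{KBCR,KKOW}.

\subsection{The NT and ANT sets of diagonal programs}

The matrix of a $B$-program may have repeated eigenvalues. We now obtain undecidability inside the dense open set of \cite[Section 6]{RMM}, where the eigenvalues are simple and only conjugate ones share a modulus.

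\begin{thm}\label{diagonal}
There are a diagonal matrix $A\in\M(n,\Z)$ with distinct entries of the form $2^a3^b$, and four loops $P_j:\ \while(G_j)\ \{x:=Ax\}$ with conjunctive linear guards, for which the following problems are undecidable. The input of each problem is a rational polyhedron $\Theta$.
\begin{enumerate}
\item Does the program $P_1;P_2$ terminate on $\Theta\cap\Z^n$?
\item Does the loop $\while(G_1\vee G_2)\ \{x:=Ax\}$ terminate on $\Theta\cap\Z^n$?
\item Do $NT(P_3)$ and $NT(P_4)$ contain the same points of $\Theta\cap\Z^n$?
\end{enumerate}
The guard $G_4$ is $G_3$ with one more inequality. The problems remain undecidable when every point of $\Theta\cap\Z^n$ is $ANT$ for $P_2$, $P_3$ and $P_4$, and none is $ANT$ for $P_1$.
\end{thm}

\begin{proof}
Take the systems $\Sigma_e$ for $B=\diag(2,3)$, in reduced form. Their conditions with non-constant coefficients are relations $y'=\lambda^ky$ with $\lambda\in\{2,3\}$, and do not depend on $e$. Replace each such relation by
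$$y=u-u',\quad y'=v-v',\quad 1\leq u\leq v,\quad 1\leq u'\leq v',\quad v=\lambda^ku,\quad v'=\lambda^ku',$$
with four new unknowns. This preserves solvability. The remaining non-constant conditions have the form
\begin{equation}\label{sync}
v_i=\lambda_i^ku_i\qquad(1\leq i\leq s),
\end{equation}
in $2s$ distinct unknowns, where $s\geq1$. Add unconstrained unknowns $z_1,\dots,z_s$. Let $\Theta_e$ be the polyhedron defined by the conditions with constant coefficients. Then $e\in\E$ if and only if some integer point of $\Theta_e$ satisfies (\ref{sync}) for some $k$.

Let $A$ multiply $u_i$, $v_i$ and $z_i$ by $16^i\lambda_i^2$, $16^i\lambda_i$ and $16^i$, respectively. Let it multiply the other variables by $16^{s+1},16^{s+2},\dots$. These entries are distinct, since $\lambda_i^2<16$. Put $g_i(x)=u_i-(1+\lambda_i)v_i+\lambda_iz_i$, and define
\begin{align*}
G_1&:\ \bigwedge_i v_i\geq\lambda_iu_i, & G_3&:\ \bigwedge_i g_i(x)\geq0,\\
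G_2&:\ \bigwedge_i u_i\geq v_i, & G_4&:\ G_3\ \wedge\ \sum_i\big(g_i(x)+g_i(Ax)\big)>0.
\end{align*}
Fix $x\in\Theta_e\cap\Z^n$, and put $\rho_i=v_i/u_i\geq1$.

\emph{Problems 1 and 2.} The point $A^jx$ satisfies $G_1$ if and only if $\rho_i\geq\lambda_i^{j+1}$ for all $i$. It satisfies $G_2$ if and only if $\rho_i\leq\lambda_i^j$ for all $i$. So $x$ is $ANT$ for $P_2$ and not for $P_1$, and once $G_2$ holds it holds forever.

Let $k$ be the first index at which $G_1$ fails. Then $\rho_i\geq\lambda_i^k$ for all $i$. Each of the two programs runs forever on $x$ if and only if $G_2$ holds at $A^kx$, that is, if and only if (\ref{sync}) holds for this $k$. Conversely, if (\ref{sync}) holds for some $k$, then that $k$ is the first index at which $G_1$ fails. Thus both programs terminate on $\Theta_e\cap\Z^n$ exactly when $e\notin\E$.

\emph{Problem 3.} We have $g_i(A^jx)=16^{ij}q_i(\lambda_i^j)$, where
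$$q_i(t)=u_it^2-(1+\lambda_i)v_it+\lambda_iz_i.$$
As $u_i\geq1$, the point $x$ is $ANT$ for $P_3$ and $P_4$. Clearly $NT(P_4)\subseteq NT(P_3)$.

Suppose that $x\in NT(P_3)\setminus NT(P_4)$. All the $g_i(A^jx)$ are non-negative, and the sum in $G_4$ vanishes at some $A^kx$. Hence each $q_i$ has the roots $\lambda_i^k$ and $\lambda_i^{k+1}$. The sum of the roots of $q_i$ is $(1+\lambda_i)v_i/u_i$, which gives (\ref{sync}). So $e\in\E$.

Conversely, if $e\in\E$, take an integer point $x\in\Theta_e$ that satisfies (\ref{sync}), with $z_i=\lambda_i^{2k}u_i$. Then $q_i(t)=u_i(t-\lambda_i^k)(t-\lambda_i^{k+1})$, which is non-negative at every power of $\lambda_i$. Thus $x\in NT(P_3)$, while $G_4$ fails at $A^kx$.
\end{proof}

The $ANT$ sets of these four loops are Boolean combinations of rational half-spaces \cite{RMM}. Their Boolean combinations with polyhedra can therefore be tested for integer points. The exact sets admit no such description.

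\begin{cor}\label{norep}
No class of finitely described subsets of $\Z^n$ has all of the following properties.
\begin{itemize}
\item It contains $NT(P_3)\cap\Z^n$ and $NT(P_4)\cap\Z^n$.
\item It contains $\Theta\cap\Z^n$ for every rational polyhedron $\Theta$, with a description computable from $\Theta$.
\item It is effectively closed under intersection and complement, and its emptiness problem is decidable.
\end{itemize}
\end{cor}

\begin{proof}
Such a class would decide the third problem of Theorem \ref{diagonal}.
\end{proof}

\section{Matrices Satisfying Assumption $(\mathcal{A})$ but not $(\mathcal{P})$}\label{measure}

In \cite{RMM}, ``almost all'' refers to the Lebesgue measure on real matrices. For integer matrices we use density. The \emph{density} of a subset of $\M(d,\Z)$ is the limit, as $T\to\infty$, of its proportion among the matrices with entries in $[-T,T]$.

\begin{thm}\label{almostall}
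Let $d\geq2$. For all $B\in\M(d,\Z)$ outside a set of density zero, both loops of every $B$-program satisfy Assumption $(\mathcal{A})$, and termination of $B$-programs over $\Z$ is undecidable.
\end{thm}

\begin{proof}
The zero set of a non-zero polynomial in the entries has density zero. This disposes of the matrices with $|\det B|\leq1$. The characteristic polynomial of the generic matrix is irreducible, as specialization to companion matrices shows. By the quantitative form of Hilbert's irreducibility theorem \cite[Section 3.4]{Serre}, the characteristic polynomial of $B$ is irreducible outside a set of density zero.

Take such a $B$, with eigenvalues $\lambda_1,\dots,\lambda_d$. If $B$ satisfies Assumption $(\mathcal{P})$, then $\lambda_1^N$ is rational, and so it equals its conjugate $\lambda_2^N$. Thus $\lambda_1/\lambda_2$ is a root of unity of degree at most $d^2$. Its order divides an integer $N_d$ that depends only on $d$. If $B$ violates Assumption $(\mathcal{A})$, then some non-real eigenvalue $\lambda$ satisfies $\lambda\bar\lambda=1$, or $\lambda\bar\lambda=\mu\bar\mu$ for an eigenvalue $\mu\notin\{\lambda,\bar\lambda\}$. In all these cases, after renumbering, one of the relations
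$$\lambda_1^{N_d}=\lambda_2^{N_d},\qquad \lambda_1\lambda_2=1,\qquad \lambda_1\lambda_2=\lambda_3^2,\qquad \lambda_1\lambda_2=\lambda_3\lambda_4$$
holds. For each relation, multiply the differences of its two sides over all renumberings. The product is symmetric in the eigenvalues, hence a polynomial in the entries of $B$. It does not vanish at a diagonal matrix of distinct primes. So these matrices have density zero, and Theorem \ref{dichotomy} applies to all the others.
\end{proof}

\section{Discussion}\label{discussion}

\subsubsection*{Related work\rm:}
The survey \cite{survey} covers termination of linear loops. Termination over $\Z$ has recently been shown undecidable for \emph{linear-constraint} loops \cite{SLC1,SLC2}, whose body is an arbitrary polyhedral relation between consecutive states. Our bodies are affine assignments, for which termination of each loop on all inputs is decidable \cite{RMM,HOW}.

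Dai and Xia \cite{DX} showed that $NT$ sets need not be semi-algebraic. This excludes one particular representation. Over the integers, Corollary \ref{norep} excludes every representation that has the operations listed in \cite{RMM}.

For real points, (\ref{reach}) is the polytope-collision problem, decided in dimension at most three in \cite{AOW}. The closest undecidability results that we know use several independent iteration counts. Cortier \cite{Cortier} iterates several affine maps one after the other. Karimov, Kelmendi, Ouaknine and Worrell \cite{KKOW} ask for nine visits to a hyperplane, starting from an algebraic set, and need a non-diagonalizable matrix. In Theorem \ref{dichotomy} there is one iteration count, both sets are polyhedra, and the matrix can be diagonal.

Presburger arithmetic remains decidable with multiplication by one parameter \cite{BGW,MS}. Its existential fragment remains decidable with predicates for the powers of $2$ and the powers of $3$ \cite{KLNOW}. Corollary \ref{oneexp} shows that these two results have no common extension that allows multiplication by $2^k$ and $3^k$, even with a single shared exponent.

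\subsubsection*{Origins of the techniques\rm:}
The decidable half of Theorem \ref{dichotomy} is a direct application of \cite{BGW,MS}. The use of canonical heights in Section \ref{cube} comes from \cite{GPV}, where height comparisons are part of the language. Lemma \ref{ht} obtains them from bounded elements of $\Z[1/D]$.

Expanding a product of factors $\alpha_j-\fr{\alpha_j}$ is a familiar device for real fractional parts, in the theory of generalized polynomials. In that setting, Adamczewski and Konieczny \cite{AK} prove undecidability by extracting all the unknowns of a Diophantine equation from one integer. Encoding arbitrary finite data in one sequence also underlies the undecidability results for first-order theories in \cite{KNO}.

A negative solution of Hilbert's tenth problem over $\Q$, with the number of variables part of the input, has been announced in \cite{H10Q}. It could replace Section \ref{cube} for programs of unbounded dimension. We do not use it, and Section \ref{cube} is what gives undecidability for fixed loops.

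\subsubsection*{Scope of the results\rm:}
All our undecidability results for programs use an initial condition. We make no claim about two consecutive loops started from every integer input. Theorem \ref{dichotomy} does not cover singular or unimodular matrices, since its proof works at the primes dividing a determinant of absolute value at least two. The fixed programs have many variables, and we have not tried to bound their number.

\section{Conclusions}\label{conclusion}

For one affine loop, the $ANT$ set decides termination over $\Z$ for almost all matrices. For two consecutive loops with a polyhedral initial condition, the situation is reversed. Among the integer matrices $B$ with $|\det B|\geq2$, only those satisfying Assumption $(\mathcal{P})$ give a decidable class of $B$-programs, and they have density zero in each size $d\geq2$.

The passage from $NT$ sets to $ANT$ sets discards the finite prefix of an execution. Theorem \ref{diagonal} shows that some such loss is necessary if one wants Boolean operations and an emptiness test over $\Z$, even for diagonal matrices with distinct positive entries.

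\end{document}
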